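# Optimal Credal Learning: The Asymmetry of the Labels Is the Exact Price of Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In credal learning each training instance is labelled by a convex set of distributions. Such data may leave the best hypothesis undetermined, and the least excess risk they can guarantee is a minimax regret. We determine how closely this limit can be approached in polynomial time. The answer is a geometric invariant κ of the labels, equal to one plus their Minkowski asymmetry. We give three results for convex learning with the Brier or the logarithmic loss: 1) for every family of linear credal sets that includes the precise labels, replacing each set by its Minkowski centre attains κ times the limit and, unless NP = RP, no polynomial-time learner, proper or improper, attains a smaller factor; 2) no minimizer of a continuous generalized loss beats κ, whatever its running time, and every instance of generalized risk minimization has an unbounded factor; 3) for well-specified models under the Brier loss, the best efficient factor is 4, and optimistic risk minimization attains it. In particular, the price of efficiency is exactly $j$ for superset labels with $j$ candidates, and exactly the number of classes for semi-supervised learning.

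## 1 Introduction

A credal label is a closed convex set of distributions that describes what an annotator knows about the class of an instance. Missing labels, superset labels [8, 19], fuzzy labels [13] and relaxed labels [18] are all of this form. The usual way to learn from them is *generalized risk minimization* (GRM), which aggregates the losses compatible with a label into one number. Whether the aggregation should be optimistic, pessimistic or intermediate has long been debated [5, 13, 14].

Campagner [6] studied this question through learning theory and computational complexity. That work bounds the generalization error by the mean diameter of the labels and shows that a *trade-off* rule optimizes the resulting guarantee. It finds this rule computationally hard, and asks for lower bounds and for the extent to which the tractable optimistic rule can replace it. Later analyses also measure imprecision by a diameter [25, 26]. Vanishing excess risk is known under further assumptions on how the sets are generated [5, 8, 19]. These results leave the underlying question open: how much of the information in credal data can an efficient learner use, and which learner uses the most?

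The natural yardstick is minimax regret, a standard criterion for incomplete data [12, 20]. In robust optimization, solving the midpoint scenario approximates the minimax regret within a factor 2 under interval costs [17], and Conde [7] extended the argument to symmetry points of other uncertainty sets. The lower bounds known for convex problems are much weaker. Minimax regret linear programming is NP-hard [1], and the best inapproximability factor that we know for its interval version is about 1.03, under the Unique Games Conjecture [16].

In this work we answer the question for every family of linear credal sets. We show that: 1) the best factor attainable in polynomial time is exactly the asymmetry index κ of the family, which can be as large as the number of classes, while factor 1 is attainable with polynomially many examples and unlimited time (Theorem 2.4); 2) generalized losses face the same barrier unconditionally, and GRM attains no finite factor (Theorems 2.2 and 2.3); 3) optimism is the best efficient strategy when the model is known to be correct (Theorem 2.6). The upper bound κ applies the argument of [7, 17] label by label. The main contribution is the matching lower bound, which holds separately for every imprecise linear credal set, for one fixed sequence of linear models, and against learners that may output any predictor.

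## 2 Methods

Let $Y=\{1,\dots,k\}$ with $k\ge2$, and let $\Delta(Y)$ be the set of distributions on $Y$. We write $u$ for the uniform distribution and $\delta_y$ for the point mass at $y$. A *credal set* is a non-empty closed convex set $C\subseteq\Delta(Y)$. It is *linear* if it is given by finitely many rational linear inequalities. This covers the probability intervals, possibility distributions and comparative assessments of [6]. The sets $\{\delta_y\}$ are the *precise labels*.

The upper expectation of $C$ is $\sigma_C(v)=\max_{p\in C}\langle p,v\rangle$. It is sublinear and 1-Lipschitz for the maximum norm. It depends only on the coordinates in $Y_C$, the set of classes to which some $p\in C$ gives positive mass.

**Definition 2.1.** *The* asymmetry index *$\kappa(C)$ is the least $\kappa\ge1$ such that $\kappa c-C\subseteq(\kappa-1)C$ for some $c$. Any such $c$ is a* Minkowski centre *of $C$; we fix one and call it $c(C)$. For a family $\mathcal F$ of credal sets, $\kappa(\mathcal F)=\sup_{C\in\mathcal F}\kappa(C)$.*

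In other words, for every $p\in C$ the centre is a mixture of $p$, with weight $1/\kappa$, and another member of $C$. Hence $c(C)$ belongs to $C$ and has support $Y_C$. Taking support functions, for all $\kappa\ge\kappa(C)$ and $v\in\mathbb R^k$,

$$\kappa\langle c(C),v\rangle+\sigma_C(-v)\le(\kappa-1)\,\sigma_C(v).\tag{1}$$

The number $\kappa(C)-1$ is Minkowski's measure of asymmetry, whose basic properties are classical [11]. Singletons have index 1, and every other set satisfies $2\le\kappa(C)\le1+\dim C\le k$. The lower bound is attained by centrally symmetric sets. The upper bound $1+\dim C$ is attained by simplices, whose centre is the centroid.

If $C=\{p:\langle p,n_j\rangle\le b_j\ \forall j\}$, the inclusion in Definition 2.1 reads $\langle\kappa c,n_j\rangle+\sigma_C(-n_j)\le(\kappa-1)b_j$ for all $j$. This is linear in $(\kappa c,\kappa)$. So the index and a centre of a linear credal set are rational and can be computed by linear programming [4].

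Our lower bounds use a dual certificate for the index.

**Proposition 2.1.** *Let $C$ be a linear credal set that is not a singleton. Write $\sigma=\sigma_C$, $c=c(C)$, $\kappa=\kappa(C)$ and $\theta=1-1/\kappa$. There is a random vector $V$, with finitely many rational values, rational probabilities and $\|V\|_2\le1$, such that:*

1. *$\mathbb EV=0$, $\langle c,V\rangle=0$, and $\nu:=\mathbb E\,\sigma(-V)\in(0,1]$;*
2. *$\sigma((\theta-\mu)V)\le\sigma(-V)/\kappa$ for all $\mu\in[0,1]$;*
3. *$\mathbb E\,\sigma(\xi-V)\ge\nu$ for every vector $\xi$ with $\langle c,\xi\rangle\ge0$.*

*Proof.* Let $n_j$ be rational outer normals of the facets of $C$ within its affine hull. After subtracting constant vectors we may assume $\langle c,n_j\rangle=0$. For a candidate centre in the affine hull and a candidate index greater than 1, the inclusion in Definition 2.1 is equivalent to inequality (1) at the vectors $n_j$. Call $j$ *tight* if $\sigma(-n_j)=(\kappa-1)\sigma(n_j)$.

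Suppose that some direction parallel to $C$ had negative inner product with every tight normal. Moving $c$ slightly in that direction would make all the inequalities strict, and $\kappa$ could be decreased. By Gordan's theorem, therefore, a rational convex combination $\bar n=\sum_j\lambda_jn_j$ of tight normals is constant on $C$. It vanishes at $c$, so it vanishes on $C$.

Let $V'$ equal $n_j-\bar n$ with probability $\lambda_j$, rescaled by a common positive rational to have norm at most 1. Then $\mathbb EV'=0$, $\langle c,V'\rangle=0$ and $\sigma(-V')=(\kappa-1)\sigma(V')$. The last quantity is positive, because a facet normal is not constant on $C$. Let $V=V'$ with probability $1/\kappa$, and $V=0$ otherwise. Claim 1 follows.

For claim 2, the left side is convex in $\mu$ and equals $\sigma(-V)/\kappa$ at both endpoints. For claim 3, sublinearity and (1) give

$$\mathbb E\,\sigma(\xi-V)\ge\theta\,\sigma(\xi)+\frac{\mathbb E\,\sigma(-V')-\sigma(-\xi)}{\kappa}\ge\nu+\langle c,\xi\rangle.\qquad\square$$

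We consider the Brier loss $\ell_y(q)=\frac12\|q-\delta_y\|_2^2$ and the logarithmic loss $\ell_y(q)=-\log q_y$, and write $\ell(q)=(\ell_y(q))_{y\in Y}$. The associated divergences $g(p,q)=\langle p,\ell(q)-\ell(p)\rangle$ are the two base functions of [6], namely $\frac12\|p-q\|_2^2$ and the Kullback–Leibler divergence. In both cases, using Pinsker's inequality for the second,

$$g(p,q)\ge\tfrac12\|p-q\|_2^2.\tag{2}$$

**Proposition 2.2.** *For each $q\in\Delta(Y)$ there is a linear map $J_q$, rational if $q$ is, such that for all small $v\in\mathbb R^k$ we have $q+J_qv\in\Delta(Y)$ and, for $y$ in the support of $q$,*

$$\ell_y(q+J_qv)=\ell_y(q)+v_y-\langle q,v\rangle+O(\|v\|_2^2).$$

*Proof.* For the logarithmic loss take $(J_qv)_y=q_y(\langle q,v\rangle-v_y)$. For the Brier loss take $(J_qv)_y=\bar v-v_y$ on the support of $q$ and $0$ elsewhere, where $\bar v$ is the average of $v$ over that support. Expanding to first order gives the claim. □

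Our lower bounds concern linear predictors with bounded weights. Let $X_d$ be the convex set of affine maps $x(w)=x_0+\sum_{j=1}^dw_jx_j$ that send $[0,1]^d$ into $\Delta(Y)$. The vectors $x_0,\dots,x_d$ are the features of the instance. Define

$$\mathcal H_d=\{h_w:w\in[0,1]^d\},\qquad h_w(x)=x(w).$$

This is a convex subset of a finite-dimensional reproducing kernel Hilbert space, as in [6].

For the logarithmic loss we assume that a known $\tau\in(0,1]$ satisfies $h_w(x)_y\ge\tau$ for all $w$, all examples $(x,C)$ and all $y\in Y_C$. For the Brier loss we set $\tau=1$. Since $\|x_j\|_1\le2$, the maps $w\mapsto\ell_y(x(w))$ with $y\in Y_C$ are convex and $2\sqrt d/\tau$-Lipschitz. Supervised learning of $\mathcal H_d$ is therefore easy.

### 2.1 Competitive Credal Learning

Data come from a distribution $\mathcal D$ over triples $(x,y,C)$. The learner sees only pairs $(x,C)$, whose distribution we call $P$. We say that $\mathcal D$ is *calibrated* if $\mathcal D(\cdot\mid x,C)\in C$ almost surely. This includes superset and semi-supervised learning. It also covers the condition $\mathcal D(\cdot\mid x)\in C$ of [6], because redrawing $y$ from $\mathcal D(\cdot\mid x)$ changes neither $P$ nor any risk.

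For a class $\mathcal H$, the risk and excess risk of a predictor $h$ are $L_{\mathcal D}(h)=\mathbb E\,\ell_y(h(x))$ and $\mathcal E_{\mathcal D}(h)=L_{\mathcal D}(h)-\inf_{\mathcal H}L_{\mathcal D}$. Define

$$G(h,h')=\mathbb E_P\,\sigma_C\big(\ell(h(x))-\ell(h'(x))\big),$$

$$\mathrm{Reg}(h)=\sup_{h'\in\mathcal H}G(h,h'),\qquad \mathrm{OPT}(P)=\inf_{h\in\mathcal H}\mathrm{Reg}(h).$$

Choosing a maximizing $p\in C$ for each pair $(x,C)$ shows that $\mathrm{Reg}(h)$ is the supremum of $\mathcal E_{\mathcal D}(h)$ over all calibrated $\mathcal D$ with marginal $P$.

**Definition 2.2.** *A learner receives $d$, $\tau$ and $\epsilon>0$, draws $\mathrm{poly}(d,1/\tau,1/\epsilon)$ examples, and returns $\hat h:X_d\to\Delta(Y)$. It is* $\rho$-competitive *on $\mathcal F$ if, for $\mathcal H=\mathcal H_d$ and every calibrated $\mathcal D$ with labels in $\mathcal F$,*

$$\mathbb E\,\mathcal E_{\mathcal D}(\hat h)\le\rho\cdot\mathrm{OPT}(P)+\epsilon.$$

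*It is* proper *if $\hat h\in\mathcal H_d$. It is* efficient *if training and evaluating $\hat h$ take time polynomial in $d$, $1/\tau$, $1/\epsilon$ and the bit length of the examples.*

The following standard argument shows that $\mathrm{OPT}(P)$ is the exact statistical limit for selecting a hypothesis.

**Proposition 2.3.** *For every $P$, every sample size and every proper learner, the supremum of $\mathbb E\,\mathcal E_{\mathcal D}(\hat h)$ over calibrated $\mathcal D$ with marginal $P$ is at least $\mathrm{OPT}(P)$. Some proper learner is 1-competitive on all credal sets.*

*Proof.* The mean output $\bar h=\mathbb E\hat h$ lies in $\mathcal H_d$ and depends on $\mathcal D$ only through $P$. Jensen's inequality gives $\mathbb E\,\mathcal E_{\mathcal D}(\hat h)\ge\mathcal E_{\mathcal D}(\bar h)$, which proves the first claim.

For the second, minimize the empirical version of $\mathrm{Reg}$. The integrand of $G(h_w,h_{w'})$ is bounded by $1/\tau$ and is $O(\sqrt d/\tau)$-Lipschitz in $(w,w')$. Hoeffding's inequality on a grid of $[0,1]^{2d}$ gives uniform convergence with polynomially many examples. □

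**Example 2.1.** Several common labels are simplices.

- A superset label with $j$ candidates has index $j$. Its centre is uniform on the candidates.
- A relaxed label $\{p:p_y\ge1-a\}$ [18], with $0<a\le1$, has index $k$. Its centre is the smoothed label $(1-a)\delta_y+au$.
- A complete differential diagnosis $\{p:p_1\ge\dots\ge p_k\}$ has index $k$. Its centre is $c_i=\frac1k\sum_{j\ge i}\frac1j$.

### 2.2 Learning-Theoretic Properties

Let $L^c(h)=\mathbb E_P\langle c(C),\ell(h(x))\rangle$ be the ordinary risk obtained by replacing each label with its centre. Minimizing it is a supervised problem, and the symmetry-point argument of [7, 17] transfers any guarantee for that problem.

**Theorem 2.1.** *Let $\mathcal H$ be any class on which the loss is bounded, and let $\kappa(C)\le\kappa$ almost surely. If $h\in\mathcal H$ and $L^c(h)\le\inf_{\mathcal H}L^c+\epsilon$, then $\mathrm{Reg}(h)\le\kappa\,(\mathrm{OPT}(P)+\epsilon)$.*

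*Proof.* Take $h^\circ\in\mathcal H$. Apply (1) to $v=\ell(h^\circ(x))-\ell(h(x))$ and integrate:

$$G(h,h^\circ)\le(\kappa-1)G(h^\circ,h)+\kappa\big(L^c(h)-L^c(h^\circ)\big)\le(\kappa-1)\mathrm{Reg}(h^\circ)+\kappa\epsilon.$$

By sublinearity, $\mathrm{Reg}(h)\le G(h,h^\circ)+\mathrm{Reg}(h^\circ)$. Take the infimum over $h^\circ$. □

If the loss takes values in $[0,B]$, then $\mathrm{OPT}(P)$ is at most $B$ times the mean $l_1$ diameter of the labels. It can be far smaller: it vanishes whenever one hypothesis is best for all compatible distributions. If the annotator is not calibrated, and $\mathcal D(\cdot\mid x,C)$ has mean $l_1$ distance $\eta$ from $C$, the excess risk of $h$ is still at most $\mathrm{Reg}(h)+B\eta$.

We next compare this rule with GRM. An aggregation operator $A$ maps a compact interval to one of its points, and is non-decreasing in both endpoints. GRM minimizes the sample average of $A(\{g(p,h(x)):p\in C\})$. A common variant uses $\langle p,\ell(h(x))\rangle$ in place of $g(p,h(x))$. The optimistic, pessimistic and trade-off rules take the left endpoint, the right endpoint and the midpoint. Below, $\hat h_m$ denotes any minimizer on $m$ examples.

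**Theorem 2.2.** *Let $k\ge3$. For either loss, either variant of GRM, every $A$ and every $\rho$, there is a calibrated $\mathcal D$ for $\mathcal H_1$ such that $\liminf_m\mathbb E\,\mathcal E_{\mathcal D}(\hat h_m)>\rho\cdot\mathrm{OPT}(P)$. Its only imprecise label is the superset label $\{1,2,3\}$.*

*Proof.* Let $t>0$ be small. Half of the examples have the instance $x'(w)=u+tw(\delta_1-\delta_2)$ and a uniformly random precise label. Up to a constant, their expected loss is $g(u,x'(w))$, which is $O(t^2)$ and vanishes only at $w=0$. The other half have the superset label, hidden class 2, and an instance $x$ supported on $\{1,2,3\}$.

For the Brier loss take $x(w)=(1-2t-tw,\ t+2tw,\ t-tw)$. Writing $q=x(w)$, the derivatives of the losses in $w$ are

$$\ell_1'=\ell_3'=3tq_2\in[0,9t^2],\qquad \ell_2'=-3t(1-q_2)\le-3t/2.$$

Thus $\mathcal E_{\mathcal D}(h_0)=\Omega(t)$ and $\mathrm{Reg}(h_1)=O(t^2)$.

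For the logarithmic loss take $x(w)=(1-2t-tw,\ t+tw,\ t)$. As $w$ goes from 0 to 1, $\ell_1$ increases by $O(t)$, $\ell_3$ is constant, and $\ell_2$ decreases by $\log2$. Thus $\mathcal E_{\mathcal D}(h_0)=\Omega(1)$ and $\mathrm{Reg}(h_1)=O(t)$.

In both cases the interval passed to $A$ is $[0,\ell_3]$ or $[\ell_1,\ell_3]$, according to the variant. So the superset examples contribute a non-decreasing function of $w$ to the objective. The precise examples eventually contribute a strictly convex function whose minimizer tends to 0 almost surely. Every minimizer of the sum therefore tends to 0, and $\mathbb E\,\mathcal E_{\mathcal D}(\hat h_m)\to\mathcal E_{\mathcal D}(h_0)$. The ratio to $\mathrm{OPT}(P)$ is $\Omega(1/t)$. □

The failure arises because an aggregation operator sees only the extreme losses. It does not contradict the optimality of the trade-off rule in [6], which concerns a particular upper bound. Indeed, for centrally symmetric labels the second variant of that rule coincides with centre relabelling.

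One might hope that a more elaborate generalized loss would improve on Theorem 2.1. The next result excludes this.

**Theorem 2.3.** *Let $C$ be a linear credal set that is not a singleton. Let $\Psi$ be a generalized loss such that $\Psi(\{\delta_y\},\cdot)=\ell_y$ for all $y$, and $\Psi(C,\cdot)$ is real-valued and continuous on the interior of $\Delta(Y)$. For every $\rho<\kappa(C)$ there is a calibrated $\mathcal D$ for $\mathcal H_1$, with $C$ as its only imprecise label, such that the empirical minimizers of $\Psi$ satisfy $\liminf_m\mathbb E\,\mathcal E_{\mathcal D}(\hat h_m)>\rho\cdot\mathrm{OPT}(P)$.*

*Proof.* Consider $F=\Psi(C,\cdot)+Mg(u,\cdot)$ on a small closed ball around $u$ in $\Delta(Y)$. By (2), for large $M$ its minimum is attained at a point $q$ inside the ball.

Take $V,\nu,\kappa,\theta$ from Proposition 2.1 and $x'$ from the previous proof, and put $x_v(w)=q+twJ_qv$. Let $P$ mix, in proportions $1:M:1$, the examples $(x_V,C)$, $(x_V,\{\delta_y\})$ and $(x',\{\delta_y\})$, where $y$ is uniform and independent of $V$.

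Up to scaling and an additive constant, the population objective is $\mathbb EF(x_V(w))+g(u,x'(w))$. For small $t$ it is continuous, and its unique minimizer is $w=0$. Since $P$ has finite support, the empirical minimizers tend to 0 almost surely.

Now expand $G$ by Proposition 2.2. All terms linear in $V$ have mean zero, so uniformly in $w,w'$,

$$(M+2)\,G(h_w,h_{w'})=t\,\mathbb E\,\sigma_C((w-w')V)+O(t^2).$$

Hence $(M+2)G(h_0,h_1)=t\nu+O(t^2)$, while $(M+2)\mathrm{Reg}(h_\theta)\le t\nu/\kappa+O(t^2)$. Take $t$ small and let $\mathcal D$ attain $G(h_0,h_1)$. □

### 2.3 Complexity-Theoretic Properties

The examples above are one-dimensional, and the learner of Proposition 2.3 solves them easily. Our main result is that, as the dimension grows, no efficient method of any kind improves on centre relabelling.

```
Algorithm 1  Stochastic gradient descent with centre relabelling
procedure SGD-CENTRE(m: number of examples)
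    w(1) ← 0
    for i = 1, ..., m do
        draw (x, C) and compute c(C) by linear programming
        v ← gradient of w ↦ ⟨c(C), ℓ(x(w))⟩ at w(i)
        w(i+1) ← projection of w(i) − τ v / (2√m) onto [0,1]^d
    end for
    return the average of w(1), ..., w(m)
end procedure
```

**Theorem 2.4.** *Let $\mathcal F$ be a family of linear credal sets that contains the precise labels and at least one set that is not a singleton. For the Brier loss and for the logarithmic loss:*

1. *Algorithm 1 is an efficient, proper, $\kappa(\mathcal F)$-competitive learner on $\mathcal F$.*
2. *Unless NP = RP, no efficient learner, proper or improper, is $\rho$-competitive on $\mathcal F$ for any $\rho<\kappa(\mathcal F)$.*

*Part 2 holds even if the only imprecise label is an arbitrary fixed non-singleton $C\in\mathcal F$ with $\kappa(C)>\rho$, and $\epsilon,\tau$ are positive constants depending only on $C$ and $\rho$.*

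The idea for part 2 is to hide the segment used in Theorem 2.3. We construct data for which the relevant hypotheses behave like a segment with one known endpoint, while the other endpoint encodes a satisfying assignment. A point inside the segment has $1/\kappa$ times the regret of the known endpoint. Any predictor that noticeably improves on the known endpoint reveals the assignment.

We use two results from complexity theory. By Valiant and Vazirani [24], NP = RP if a randomized polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment. The second is the smooth and strong canonical PCP theorem of Paradise, specialized to such formulas; it establishes Hypothesis 1 of [9]. Here $\mathrm{dist}$ is relative Hamming distance.

**Theorem 2.5 (Paradise [21]).** *There are constants $Q\in\mathbb N$ and $\beta\in(0,1]$, and a polynomial-time map from formulas $\varphi$ to lists of tests on $\{0,1\}^N$, with the following properties.*

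- *Each test reads at most $Q$ positions, and a uniformly random test reads any given position with probability at most $Q/N$.*
- *If $\varphi$ is unsatisfiable, every string fails at least a fraction $\beta$ of the tests.*
- *If $\varphi$ has exactly one satisfying assignment, some string $\pi$ passes all tests, and every string $\pi'$ fails at least a fraction $\beta\cdot\mathrm{dist}(\pi',\pi)$ of them.*

We first define the weights of the model, in the manner of Sherali and Adams [23]. Fix a constant $R$, and identify a test $T$ with the set of positions it reads when convenient.

- For $0\le r\le R$, $I\in[N]^r$ and $a\in\{0,1\}^r$ there is a weight $\mu(I,a)$. Pairs that differ by a simultaneous permutation of $I$ and $a$ share the same weight.
- For each such $(I,a)$ with $r<R$, each test $T$ and each $b\in\{0,1\}^T$ that $T$ rejects, there is a weight $s(I,a,T,b)$.

Together these form a vector $w\in[0,1]^d$ with $d=\mathrm{poly}(|\varphi|)$. For $r<R$ consider the linear forms

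$$e_{I,a,i}=\mu(Ii,a0)+\mu(Ii,a1)-\mu(I,a),$$

$$e_{I,a,T,b}=\sum_{i\in T}\mu(Ii,a\bar b_i)-\mu(I,a)-Q\,s(I,a,T,b),$$

where juxtaposition is concatenation and $\bar b_i=1-b_i$. They are bounded in absolute value by $Q+1$. With all indices uniform, define the *defect* of $w$ by

$$D_{I,a}=\mathbb E_i|e_{I,a,i}|+\mathbb E_T\sum_b|e_{I,a,T,b}|,\qquad \mathrm{def}(w)=\sum_{r<R}\mathbb E_{I\in[N]^r}\sum_aD_{I,a}.$$

Normalizing the coefficients gives an explicit distribution over forms $e$ such that $\mathrm{def}(w)\le Z\,\mathbb E_e|e(w)|$, where $Z=2^R(1+2^Q)$.

Let $H_R=\sum_{r=1}^R1/r$. A *harmonic tuple* is obtained by choosing $r\in\{1,\dots,R\}$ with probability $1/(rH_R)$, and then $I$ uniformly in $[N]^r$. We write $\pi_I$ for the bits of $\pi$ at the positions $I$. The first lemma says that a vector with bounded defect can place large weights essentially only on $\pi$.

**Lemma 2.1.** *Suppose that $\varphi$ has exactly one satisfying assignment, and let $K=1+Q/\beta$.*

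1. *There is $w^*\in[0,1]^d$, with $\mu(I,a)=\mathbb 1[a=\pi_I]$, at which all the forms vanish.*
2. *If $\mathrm{def}(w)\le1$ and $I$ is a harmonic tuple, then $\mathbb E_I\sum_{a\ne\pi_I}\mu(I,a)^2\le7K/H_R$.*

*Proof.* For part 1, a rejected $b$ differs from $\pi$ in some number $j\in\{1,\dots,Q\}$ of positions of $T$. Set $s(I,a,T,b)=\mathbb 1[a=\pi_I]\,(j-1)/Q$.

For part 2, fix $(I,a)$ of length $r<R$. Abbreviate $\mu=\mu(I,a)$, $\mu_i^b=\mu(Ii,ab)$, $m_i=\min(\mu_i^0,\mu_i^1)$, $e_i=|e_{I,a,i}|$ and $D=D_{I,a}$. Let $\pi'_i$ be a bit $b$ maximizing $\mu_i^b$.

If $T$ rejects $\pi'$, the form with $b=\pi'_T$ gives $\mu\le\sum_{i\in T}m_i+|e_{I,a,T,b}|$. Averaging over tests and using Theorem 2.5,

$$\beta\,\mu\cdot\mathrm{dist}(\pi',\pi)\le Q\,\mathbb E_im_i+D.$$

Let $o_i=\mu_i^{1-\pi_i}$ be the weight of the wrong bit. It equals $m_i$ if $\pi'_i=\pi_i$, and it is always at most $\mu+e_i$. Therefore

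$$\mathbb E_io_i\le\mathbb E_im_i+\mu\cdot\mathrm{dist}(\pi',\pi)+D\le K(\mathbb E_im_i+D).$$

Since all weights lie in $[0,1]$, we have $o_i^2\le\mu o_i+e_i$ and $(\mu_i^0+\mu_i^1)^2\le\mu^2+3e_i$. Also,

$$\mu m_i\le(\mu_i^0+\mu_i^1)m_i+e_i\le2\mu_i^0\mu_i^1+e_i\le\mu^2-(\mu_i^0)^2-(\mu_i^1)^2+4e_i.$$

Combining these inequalities yields

$$\mathbb E_io_i^2\le K\Big(\mu^2-\mathbb E_i\big[(\mu_i^0)^2+(\mu_i^1)^2\big]+6D\Big).\tag{3}$$

For $I$ uniform in $[N]^r$, put $\Gamma_r=\mathbb E_I\sum_a\mu(I,a)^2$ and $\Phi_r=\mathbb E_I\sum_{a\ne\pi_I}\mu(I,a)^2$. Sum (3) over $a$ and average over $I$. The left side becomes the part of $\Phi_{r+1}$ that comes from strings whose last bit is wrong. Every wrong string has a wrong bit, so by permutation symmetry this part is at least $\Phi_{r+1}/(r+1)$. Hence

$$\frac{\Phi_{r+1}}{r+1}\le K\Big(\Gamma_r-\Gamma_{r+1}+6\,\mathbb E_I\sum_aD_{I,a}\Big).$$

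Summing over $r<R$ gives $\sum_{r=1}^R\Phi_r/r\le K(\Gamma_0+6\,\mathrm{def}(w))\le7K$. □

The second lemma is a form of direct-product decoding [10, 15]. Since $R$ is constant, it has a short proof.

**Lemma 2.2.** *For all $M\ge1$ and $\gamma,\zeta\in(0,1)$, the following holds for every sufficiently large constant $R$. Suppose we are given lists $\Lambda_I\subseteq\{0,1\}^r$ of size at most $M$, for all $I\in[N]^r$ and $1\le r\le R$. In polynomial time we can compute a set of strings that contains a string within distance $\zeta$ of every $\pi$ satisfying $\Pr[\pi_I\in\Lambda_I]\ge\gamma$ for a harmonic tuple $I$.*

*Proof.* For $j\le r\le R$, $I\in[N]^j$ and $a\in\{0,1\}^j$, let

$$W_r(I,a)=\mathbb E_{I'\in[N]^{r-j}}\,|\{a':aa'\in\Lambda_{II'}\}|.$$

Then $W_r(\emptyset,\emptyset)\le M$, and $\mathbb E_i[W_r(Ii,a0)+W_r(Ii,a1)]=W_r(I,a)$ for $j<r$. For each $(r,I,a)$ with $j<r$, output the string whose $i$-th bit $b$ maximizes $W_r(Ii,ab)$.

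Choose $r_0$ with $\sqrt M(1-\zeta/2)^{r_0/2}<\gamma/2$, and let $R$ be so large that $H_{r_0}/H_R\le\gamma/2$. For $\pi$ as in the statement, some $r>r_0$ satisfies $\Pr_{I\in[N]^r}[\pi_I\in\Lambda_I]\ge\gamma/2$.

Suppose that all output strings are farther than $\zeta$ from $\pi$. Fix $I$ of length less than $r$. Let $\chi_i=1/2$ where the string output for $(r,I,\pi_I)$ differs from $\pi$, and $\chi_i=1$ elsewhere. Then

$$W_r(Ii,\pi_{Ii})\le\chi_i\,\big[W_r(Ii,\pi_I0)+W_r(Ii,\pi_I1)\big].$$

By Cauchy–Schwarz, $\mathbb E_i\sqrt{W_r(Ii,\pi_{Ii})}\le\sqrt{1-\zeta/2}\,\sqrt{W_r(I,\pi_I)}$. At length $r$, $W_r(I,\pi_I)$ is the indicator of $\pi_I\in\Lambda_I$. Iterating bounds the probability of this event by $\sqrt M(1-\zeta/2)^{r/2}<\gamma/2$, a contradiction. □

*Proof of Theorem 2.4.* The standard analysis of projected stochastic gradient descent [22, Chapter 14] gives $\mathbb EL^c(\hat h)\le\inf L^c+2d/(\tau\sqrt m)$. Part 1 follows from Theorem 2.1 with $m\ge(2kd/(\tau\epsilon))^2$.

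For part 2, fix a non-singleton $C\in\mathcal F$ with $\kappa=\kappa(C)>\rho\ge0$, and suppose that an efficient $\rho$-competitive learner exists. Take $\sigma,c,\theta,V,\nu$ from Proposition 2.1. Let $\mathcal V$ be the support of $V$, and $\lambda_v=\Pr[V=v]$. Choose a rational $\gamma>0$ with

$$(3\kappa+6)\gamma\le\nu(1-\rho/\kappa).\tag{4}$$

Put $M=4|\mathcal V|/\gamma^2$ and $\zeta=\beta/(2Q)$. Choose $R$ so large that Lemma 2.2 applies and $7K/H_R\le\gamma^2$. None of these constants depends on the input formula $\varphi$.

*Step 1: the data.* The distribution $P$ is an equal mixture of two kinds of examples.

- *Precise examples.* Draw a form $e$ from the distribution above and a uniform $y\in Y$. Output $(x_e,\{\delta_y\})$, where $x_e(w)=u+\omega\,e(w)(\delta_1-\delta_2)$ and $\omega=1/(2k(Q+1))$.
- *Credal examples.* Draw a harmonic tuple $I$, of length $r$, and a function $f:\{0,1\}^r\to\mathcal V$ whose values are independent copies of $V$. Output $(x_{I,f},C)$, where

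$$x_{I,f}(w)=c+t\,J_c\,z_{I,f}(w),\qquad z_{I,f}(w)=\sum_a\mu(I,a)f(a).$$

The function $f$ plays the role of a long-code coordinate [3]. We have $\|z_{I,f}(w)\|_2\le2^R$ and $\langle c,z_{I,f}(w)\rangle=0$. By Proposition 2.2, we can fix a rational constant $t>0$ such that, for all $w$, $x_{I,f}(w)$ is a distribution that dominates $c/2$ coordinatewise and

$$\big|\ell_y(x_{I,f}(w))-\ell_y(c)-t\,z_{I,f}(w)_y\big|\le\gamma t\qquad(y\in Y_C).\tag{5}$$

We also require $t(1+2^R+2\gamma)\le(\omega/Z)^2$. Since $x_e(w)\ge u/2$, a constant $\tau$ is admissible. The distribution $P$ has polynomial support, and can be written down and sampled efficiently from $\varphi$.

Let $\Pi(h)=\mathbb E_e\,g(u,h(x_e))\ge0$. For every predictor $h$,

$$2G(h,h_w)=\Pi(h)-\Pi(h_w)+\mathbb E_{I,f}\,\sigma\big(\ell(h(x_{I,f}))-\ell(x_{I,f}(w))\big).\tag{6}$$

By (2), $\Pi(h_w)\ge\omega^2\,\mathbb E_e\,e(w)^2\ge(\omega\,\mathrm{def}(w)/Z)^2$. In Steps 2–4 we assume that $\varphi$ has exactly one satisfying assignment.

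*Step 2: a hypothesis with small regret.* Let $h^\circ=h_{\theta w^*}$. The forms are homogeneous, so $\Pi(h^\circ)=0$. Moreover $z_{I,f}(\theta w^*)=\theta f(\pi_I)$.

If $\mathrm{def}(w)>1$, then (5) and (6) give $2G(h^\circ,h_w)\le-(\omega/Z)^2+t(1+2^R+2\gamma)\le0$.

If $\mathrm{def}(w)\le1$, write $z_{I,f}(w)=\mu(I,\pi_I)f(\pi_I)+z'$. The values of $f$ are independent, centred and of norm at most 1. Lemma 2.1 therefore gives

$$\mathbb E\|z'\|_2^2\le\mathbb E_I\sum_{a\ne\pi_I}\mu(I,a)^2\le\gamma^2.$$

By claim 2 of Proposition 2.1, $\mathbb E\,\sigma(\theta f(\pi_I)-z_{I,f}(w))\le\nu/\kappa+\gamma$. Using (5) and (6) again, we conclude from the two cases that

$$\mathrm{OPT}(P)\le\mathrm{Reg}(h^\circ)\le\frac t2\Big(\frac\nu\kappa+3\gamma\Big).\tag{7}$$

*Step 3: using the learner.* Run the learner with $\epsilon=\gamma t/2$. Its mean output $\bar h$ depends only on $P$. Applying Jensen's inequality to every calibrated $\mathcal D$ with marginal $P$ gives $\mathrm{Reg}(\bar h)\le\rho\,\mathrm{OPT}(P)+\epsilon$.

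By averaging polynomially many independent runs we obtain, with probability at least $2/3$, an estimate of $\bar h$ with coordinatewise error at most $\epsilon/(2k)$ on the support of $P$. Mix this estimate with $u$, giving $u$ weight $\epsilon/2$, and call the result $\tilde h$. Its losses are bounded, and $\tilde h\ge(1-\epsilon/2)\bar h$ coordinatewise. For either loss this implies $\ell_y(\tilde h(x))\le\ell_y(\bar h(x))+\epsilon$. Hence $\mathrm{Reg}(\tilde h)\le\rho\,\mathrm{OPT}(P)+2\epsilon$.

Define $\xi_{I,f}=(\ell(\tilde h(x_{I,f}))-\ell(c))/t$ on $Y_C$, and $\xi_{I,f}=0$ on the other coordinates. By (2), $\langle c,\xi_{I,f}\rangle\ge0$. Put

$$\psi_I(a)=\mathbb E_f\,\sigma(\xi_{I,f}-f(a)),$$

which is non-negative because $c\in C$. Since $\Pi(\tilde h)\ge0=\Pi(h_{w^*})$, equations (5) and (6) give $2G(\tilde h,h_{w^*})\ge t\,(\mathbb E_I\psi_I(\pi_I)-\gamma)$. Together with (7) and (4),

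$$\mathbb E_I\psi_I(\pi_I)\le\rho\nu/\kappa+3\rho\gamma+3\gamma\le\nu-3\gamma.$$

As $\psi_I\ge0$ and $\nu\le1$, it follows that

$$\Pr_I\big[\psi_I(\pi_I)\le\nu-2\gamma\big]\ge\gamma.\tag{8}$$

*Step 4: short lists.* Fix $I$ and set $\phi_f(v)=\mathbb E_V\,\sigma(\xi_{I,f}-V)-\sigma(\xi_{I,f}-v)$. Then $\sum_v\lambda_v\phi_f(v)=0$. Also $|\phi_f(v)|\le2$, however large $\xi_{I,f}$ is. By claim 3 of Proposition 2.1,

$$\nu-\psi_I(a)\le\mathbb E_f\,\phi_f(f(a))=\sum_{v\in\mathcal V}\mathbb E_f\Big[\phi_f(v)\big(\mathbb 1[f(a)=v]-\lambda_v\big)\Big].$$

For fixed $v$, the functions $f\mapsto\mathbb 1[f(a)=v]-\lambda_v$ are orthogonal as $a$ varies, and have squared norm at most $\lambda_v$. Cauchy–Schwarz over $v$ and Bessel's inequality give

$$\sum_a\big(\nu-\psi_I(a)\big)_+^2\le|\mathcal V|\sum_v4\lambda_v=4|\mathcal V|.$$

So at most $M$ strings $a$ satisfy $\psi_I(a)\le\nu-\gamma$. We compute each $\psi_I(a)$ to accuracy $\gamma/4$. This yields a list $\Lambda_I$ that contains every $a$ with $\psi_I(a)\le\nu-2\gamma$, and only strings with $\psi_I(a)\le\nu-\gamma$. By (8) and Lemma 2.2, we can then compute a set of strings, one of which is within distance $\zeta$ of $\pi$. That string fails at most a fraction $Q\zeta=\beta/2$ of the tests.

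*Step 5: the decision.* The computations in Steps 1, 3 and 4 take polynomial time and do not use $\pi$. Perform them on any $\varphi$, and accept if one of the resulting strings fails less than a fraction $\beta$ of the tests. An unsatisfiable formula is never accepted. A uniquely satisfiable formula is accepted with probability at least $2/3$. Hence NP = RP. □

**Corollary 2.1.** *Assume NP ≠ RP, and allow precise labels in each of the following settings. The best competitive ratio of an efficient learner is exactly:*

- *$j$ for superset labels with at most $j$ candidates, where $2\le j\le k$;*
- *$k$ for semi-supervised learning, relaxed labels, probability intervals, possibility distributions, comparative probability assessments and linear credal sets;*
- *2 for any family of centrally symmetric linear credal sets that are not all singletons.*

*Proof.* A superset label is a simplex with one vertex per candidate. Each family in the second item contains a simplex with $k$ vertices, and no credal set has index above $k$. Symmetric non-singletons have index 2. Apply Theorem 2.4. □

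Thus two simple heuristics, averaging the loss over the candidate labels and label smoothing, have the best worst-case ratio of all efficient methods for their label types. Note also that the threshold depends on the shape of the labels and not on their size. Shrinking a label reduces its diameter but leaves its index unchanged.

We finally turn to the optimistic rule, whose usual motivation is that the model itself helps to disambiguate the labels [13]. Consider the Brier loss, and call $\mathcal D$ *well specified* if $\mathcal D(\cdot\mid x,C)=h^*(x)\in C$ almost surely for some $h^*\in\mathcal H_d$. Then $\mathcal E_{\mathcal D}(h)=\frac12\|h-h^*\|^2$, where the norm is that of $L^2(P)$. Let $L^{\min}(h)=\mathbb E_P\min_{p\in C}g(p,h(x))$ be the optimistic risk, and define

$$\mathrm{OPT}^{\mathrm{ws}}_\epsilon(P)=\inf_{h\in\mathcal H_d}\ \sup\Big\{\tfrac12\|h-h'\|^2:\ h'\in\mathcal H_d,\ L^{\min}(h')\le\epsilon\Big\}.$$

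At $\epsilon=0$ this is the minimax regret over well-specified distributions. The tolerance $\epsilon$ accounts for labels too rare to appear in a sample.

**Theorem 2.6.** *For the Brier loss and linear credal sets, stochastic gradient descent on $L^{\min}$ efficiently attains $\mathbb E\,\mathcal E_{\mathcal D}(\hat h)\le4\,\mathrm{OPT}^{\mathrm{ws}}_\epsilon(P)+\epsilon$ for every $\epsilon>0$ and every well-specified $\mathcal D$. Unless NP = RP, no efficient learner attains this guarantee with a constant $\rho<4$ in place of 4. This holds even if the only labels are $\{u\}$ and one arbitrary fixed non-singleton $C$.*

*Proof.* The optimistic loss is convex and $2\sqrt d$-Lipschitz in $w$, and its gradient is obtained by projecting onto $C$. So polynomially many steps give $\mathbb EL^{\min}(\hat h)\le\epsilon^2$. With probability at least $1-\epsilon$, both $\hat h$ and $h^*$ then have optimistic risk at most $\epsilon$, and the triangle inequality bounds the excess risk by $4\,\mathrm{OPT}^{\mathrm{ws}}_\epsilon(P)$. Otherwise the excess risk is at most 1.

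For the lower bound, take $0\le\rho<4$ and a rational $\gamma>0$ with $14\gamma\le1-\rho/4$. Choose $R$ as before, now with $M=\gamma^{-2}$. Pick rational vectors $c$ and $v\ne0$ with $c\pm v\in C$. Modify Step 1 as follows: the instances $x_e$ receive the label $\{u\}$, the values of $f$ are independent uniform signs, and $x_{I,f}(w)=c+t\,z_{I,f}(w)v$ with $t=2^{-R}$. Then $x_{I,f}(w)\in C$ for all $w$, so $L^{\min}(h_w)=\Pi(h_w)/2$.

Suppose that $\varphi$ is uniquely satisfiable. Then $h^*=h_{w^*}$ defines a well-specified $\mathcal D$ with marginal $P$. Put $B=t^2\|v\|_2^2/4$ and $\epsilon=\min\{B\gamma,(\omega/Z)^2/2\}$. If $L^{\min}(h_w)\le\epsilon$, then $\mathrm{def}(w)\le1$, and Lemma 2.1 gives

$$\tfrac12\|h_{w^*/2}-h_w\|^2\le\epsilon+B\,\mathbb E_I\Big[\big(\mu(I,\pi_I)-\tfrac12\big)^2+\sum_{a\ne\pi_I}\mu(I,a)^2\Big]\le B\big(\tfrac14+2\gamma\big).$$

Averaging runs of the learner as in Step 3 therefore yields, with probability at least $2/3$, a predictor $\tilde h$ with $\mathcal E_{\mathcal D}(\tilde h)\le B(\rho/4+10\gamma)$.

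Let $\xi_{I,f}$ be $\langle\tilde h(x_{I,f})-c,v\rangle/(t\|v\|_2^2)$, clipped to $[-1,1]$. Then

$$\mathcal E_{\mathcal D}(\tilde h)\ge B\,\mathbb E\big(\xi_{I,f}-f(\pi_I)\big)^2\ge B\big(1-2\,\mathbb E\,\xi_{I,f}f(\pi_I)\big),$$

so $\mathbb E\,\xi_{I,f}f(\pi_I)\ge2\gamma$. The lists $\Lambda_I=\{a:\mathbb E_f\,\xi_{I,f}f(a)\ge\gamma\}$ thus contain $\pi_I$ with probability at least $\gamma$. By Bessel's inequality they have size at most $\gamma^{-2}$. Lemma 2.2 and Step 5 complete the proof. □

## 3 Conclusion

We have determined the gap between statistical and computational optimality in convex credal learning. Unless NP = RP, it equals the asymmetry index of the labels, and an optimal efficient learner replaces each label by its Minkowski centre. Continuous generalized losses cannot do better, and the aggregation-based losses of GRM can do arbitrarily worse. Optimistic risk minimization is nonetheless optimal among efficient learners for well-specified models under the Brier loss. The choice between these methods therefore depends on whether the model is trusted to contain the truth.

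The lower bounds are worst-case statements, and they suggest three further problems: 1) restricted classes, such as Euclidean balls in a kernel space, may admit better ratios than $\mathcal H_d$, and their exact thresholds are not determined here; 2) the accuracy $\epsilon$ in Theorem 2.4 is independent of the dimension but very small, and it would be useful to know the accuracy at which hardness begins; 3) the best efficient ratio is unknown for models that are only approximately well specified, where a learner would have to combine centre relabelling with optimism.
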